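\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\newcommand{\KL}{K\L{}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\Vi}{\mathrm{V}_{\infty}}
\newcommand{\MD}{\mathrm{M}}
\newcommand{\ZD}{\mathrm{Z}}
\newcommand{\RD}{\mathrm{R}}
\newcommand{\SD}{\mathrm{S}}
\newcommand{\KD}{\mathrm{K}}
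\newcommand{\TD}{\mathrm{T}}

\begin{document}

\title{A local use of the Kurdyka-\L ojasiewicz property:\\
A short proof of a summability theorem\\ for non-convex stochastic schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that a Lyapunov function with the Kurdyka-\L ojasiewicz (\KL) property
is a supermartingale along a stochastic scheme. Fest, Repetti and Chouzenoux
proved that, under conditions on its limit, its conditional decrements divided
by its gradient norms are summable. Their proof first builds a \KL{} inequality
that is uniform over all trajectories. We show that this construction can be
skipped. One telescoping estimate bounds the part of the series collected in a
single \KL{} neighbourhood, and adding finitely many such estimates gives the
whole theorem, including its bound in expectation. The same estimate shows that
the assumption of finitely many limit values is unnecessary.
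\end{abstract}

\noindent\textbf{Keywords.} Supermartingales, Kurdyka-\L ojasiewicz property,
stochastic approximation, non-convex optimization.

\noindent\textbf{MSC.} 90C26, 90C15, 60G42.

\section{Introduction}

Consider the problem
\begin{equation}\label{eq:pb}
\underset{w\in\mathbb{R}^N}{\text{minimize}}\quad F(w),
\end{equation}
with $F$ smooth and possibly non-convex. A random iterative method for
\eqref{eq:pb} is often described by a state process $(\x_k)_{k\in\N}$ and a
Lyapunov function $V$ that decreases along it in conditional mean. This paper is
about the series
\begin{equation}\label{eq:series}
\sum_{k=0}^{+\infty}\frac{V(\x_k)-\E[V(\x_{k+1})|\Fc_k]}{\|\nabla V(\x_k)\|}.
\end{equation}
For gradient descent with small steps, its terms dominate the step lengths up to
a constant, so its convergence implies that of the iterates. The main theorem of
Fest, Repetti and Chouzenoux \cite[Theorem~4.3]{FRC} gives conditions for
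\eqref{eq:series} to converge almost surely (a.s.) and bounds a tail of it in
expectation. We give a short, self-contained proof of that theorem.

\paragraph{Deterministic optimization and \KL{} theory.}
The inequality of \L ojasiewicz \cite{Loj} and Kurdyka \cite{Kur} bounds
$1/\|\nabla V\|$ locally by the derivative of a concave function of $V$. The
tangent inequality for this function then dominates the deterministic version
of \eqref{eq:series} by a telescoping series \cite{AMA,ABRS}. A standard
preparatory step is the uniformization lemma of Bolte, Sabach and Teboulle
\cite[Lemma~6]{BST}, which merges the local inequalities into one, valid near a
compact set on which $V$ is constant.

\paragraph{Stochastic optimization and \KL{} theory.}
For a stochastic scheme the cluster set is random, and so is the concave
function obtained by uniformizing over it. The solution in \cite{FRC} is to
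gather the cluster sets of almost all trajectories, split the closure of their
union into compact pieces, extend the uniformization lemma to such unions, and
prolong the resulting function to the half-line. This occupies
Propositions~2.4, 2.5, 3.2 and~3.7 and Theorems~3.4 and~3.5 there. A telescoping
argument with Jensen's inequality \cite[Lemma~4.2]{FRC} is then applied to the
gap between $V(\x_k)$ and its limit $\Vi$.

The closest later results known to us also use uniformization. Zhang
\cite[Theorem~4.2]{Zhang} combines it with an augmented supermartingale to
obtain finite length under conditional descent and relative error conditions,
when the limit value is deterministic. Yang, Jiang, Liu and Yue
\cite{YJLY} uniformize local error bounds to study randomized methods that
descend along every trajectory.

\paragraph{Contributions.}
We sum over time before covering in space. For each point $a$, one estimate
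(Lemma~\ref{lem:local}) controls the terms of \eqref{eq:series} collected in the
\KL{} neighbourhood of $a$, however often the process leaves it and returns.
Such estimates add up by linearity of expectation, so the neighbourhoods need no
common radius or threshold, and different levels of $V$ need not be separated.
We also telescope the adapted process $V(\x_k)-\E[\Vi|\Fc_k]$ in place of
$V(\x_k)-\Vi$, so the estimate requires no hypothesis on the limit.

The ingredients are known. Concave telescoping is classical, its combination
with Jensen's inequality is in \cite[Lemma~4.2]{FRC}, and adding the concave
functions of a finite cover comes from the proof of \cite[Lemma~6]{BST}. Our
contribution is the local estimate, which replaces the chain of results listed
above. The proof quotes only Doob's convergence theorem and the conditional
Fatou and Jensen inequalities.

\paragraph{Article outline.}
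Section~\ref{sec:ass} fixes the setting. Section~\ref{sec:local} proves the
local estimate, and Section~\ref{sec:main} deduces the theorem.
Section~\ref{sec:scope}, which the proof does not use, examines which hypotheses
are needed. Section~\ref{sec:concl} concludes.

\paragraph{Notation.}
$\Hc$ is a finite-dimensional Euclidean space with norm $\|\cdot\|$, and
$(\Omega,\Fc,\Pb)$ is a probability space with a filtration $(\Fc_k)_{k\in\N}$.
The process $(\x_k)_{k\in\N}$ takes values in $\Hc$, and $\chi_\infty$ is its
random set of cluster points. The indicator of an event $G$ is $\mathbf{1}_G$.

\section{Assumptions and preliminary facts}\label{sec:ass}

\subsection{Assumptions}

For $\zeta\in(0,+\infty]$, let $\Phi_\zeta$ be the set of continuous concave
functions $\theta\colon[0,\zeta)\to[0,+\infty)$ that vanish at $0$ and are
$C^1$ with $\theta'>0$ on $(0,\zeta)$.

\begin{definition}\label{def:KL}
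A differentiable function $V\colon\Hc\to\mathbb{R}$ has the \emph{\KL{}
property} at $a\in\Hc$ if there are a neighbourhood $U$ of $a$, $\zeta>0$ and
$\theta\in\Phi_\zeta$ such that
\begin{equation}\label{eq:KL}
\|\nabla V(x)\|\,\theta'\big(V(x)-V(a)\big)\ge1
\quad\text{whenever $x\in U$ and $0<V(x)-V(a)<\zeta$.}
\end{equation}
\end{definition}

\begin{assumption}\label{ass:V}
$V\colon\Hc\to\mathbb{R}$ is of class $C^1$, is coercive, and has the \KL{}
property at every point.
\end{assumption}

\begin{assumption}\label{ass:super}
$(V(\x_k))_{k\in\N}$ is a supermartingale with respect to $(\Fc_k)_{k\in\N}$.
\end{assumption}

\begin{assumption}\label{ass:Gamma}
For some deterministic set $\Gamma\subset\Hc$ with $V(\Gamma)$ finite,
$\Gamma\cap\chi_\infty\neq\emptyset$ a.s.
\end{assumption}

\begin{remark}
These are Assumptions 2.1, 2.2(ii), 3.6(i) and 4.1 of \cite{FRC}. That paper
also asks $\Gamma$ to be a finite union of compact sets on each of which $V$ is
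constant. We do not use this.
\end{remark}

\subsection{Preliminary facts}

Under Assumptions~\ref{ass:V} and~\ref{ass:super}, the supermartingale
$(V(\x_k))_{k\in\N}$ is bounded below by the constant $\min V$. By Doob's
theorem it converges a.s.\ to an integrable limit $\Vi$, and by the conditional
Fatou lemma $V(\x_k)\ge\E[\Vi|\Fc_k]$ a.s.\ \cite{Wil}. In the spirit of the
Riesz decomposition, set
\[
\MD_k:=\E[\Vi|\Fc_k],\qquad \ZD_k:=V(\x_k)-\MD_k\ge0,\qquad
\Delta_k:=V(\x_k)-\E[V(\x_{k+1})|\Fc_k]\ge0 .
\]
Since $\E[\MD_{k+1}|\Fc_k]=\MD_k$, we have
\begin{equation}\label{eq:Z}
\ZD_k-\Delta_k=\E[\ZD_{k+1}|\Fc_k]\ge0\quad\text{a.s.}
\end{equation}
We write $\RD_k:=\Delta_k/\|\nabla V(\x_k)\|\in[0,+\infty]$ for the general term
of \eqref{eq:series}, with the convention $0/0=0$.

\section{An estimate in one \KL{} neighbourhood}\label{sec:local}

The proof of the theorem rests on the following lemma.

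\begin{lemma}\label{lem:local}
Under Assumptions~\ref{ass:V} and~\ref{ass:super}, for every $a\in\Hc$ there are
an open set $U_a\ni a$ and a bounded function $\varphi_a\in\Phi_{+\infty}$ such
that
\begin{equation}\label{eq:local}
\E[\SD_a]\le\E[\varphi_a(\ZD_0)],\quad\text{where}\quad
\SD_a:=\sum_{k=0}^{+\infty}\mathbf{1}_{\{\x_k\in U_a,\ \MD_k\ge V(a)\}}\,\RD_k .
\end{equation}
\end{lemma}

\begin{proof}
Take $U,\zeta,\theta$ as in Definition~\ref{def:KL}, decreasing $\zeta$ if
necessary to make it finite. Let $U_a\subset U$ be an open neighbourhood of $a$
on which $V<V(a)+\zeta$, and put
\[
\varphi_a(s):=4\,\theta\Big(\frac{\zeta s}{\zeta+s}\Big),\qquad s\ge0 .
\]
The inner map is smooth and concave from $[0,+\infty)$ to $[0,\zeta)$, with
positive derivative, so $\varphi_a\in\Phi_{+\infty}$. This function is bounded,
because $\theta$ lies below any of its tangents on the bounded interval
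$[0,\zeta)$. For $s\in(0,\zeta)$, the inner map is at most $s$ and its
derivative is at least $1/4$. As $\theta'$ is non-increasing, it follows that
$\varphi_a'\ge\theta'$ on $(0,\zeta)$.

Fix $k$. If $\x_k\in U_a$, $\MD_k\ge V(a)$ and $\Delta_k>0$, then \eqref{eq:Z}
gives $0<\ZD_k\le V(\x_k)-V(a)<\zeta$. Hence, by \eqref{eq:KL} and concavity,
\[
\RD_k\le\theta'\big(V(\x_k)-V(a)\big)\Delta_k
\le\varphi_a'(\ZD_k)\,\Delta_k
\le\varphi_a(\ZD_k)-\varphi_a(\ZD_k-\Delta_k).
\]
In all other cases the $k$-th term of $\SD_a$ is zero and the right-hand side is
non-negative. By \eqref{eq:Z} and Jensen's inequality,
$\varphi_a(\ZD_k-\Delta_k)\ge\E[\varphi_a(\ZD_{k+1})|\Fc_k]$. The $k$-th term of
$\SD_a$ therefore has expectation at most
$\E[\varphi_a(\ZD_k)]-\E[\varphi_a(\ZD_{k+1})]$. Summing over $k$ and using
$\varphi_a\ge0$ gives \eqref{eq:local}.
\end{proof}

\section{Main result}\label{sec:main}

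We now obtain \cite[Theorem~4.3]{FRC} by adding finitely many copies of
\eqref{eq:local}.

\begin{theorem}[Fest, Repetti and Chouzenoux]\label{thm:main}
Let Assumptions~\ref{ass:V}, \ref{ass:super} and~\ref{ass:Gamma} hold. Suppose
that, for every $k\in\N$, $\|\nabla V(\x_k)\|>0$ a.s.\ and one of the following
holds:
\begin{align}
&V(\x_k)\ge\E[\Vi|\Fc_k]>\Vi\quad\text{a.s.},\label{eq:c1}\\
&V(\x_k)>\E[\Vi|\Fc_k]\ge\Vi\quad\text{a.s.}\label{eq:c2}
\end{align}
\begin{enumerate}
\item There are a bounded function $\varphi\in\Phi_{+\infty}$ and an a.s.\
finite random integer $\KD\ge1$ such that
\[
\E\left[\sum_{k=\KD+1}^{+\infty}
\frac{V(\x_k)-\E[V(\x_{k+1})|\Fc_k]}{\|\nabla V(\x_k)\|}\right]
\le\E\big[\varphi(V(\x_0)-\Vi)\big].
\]
\item The series \eqref{eq:series} converges a.s.
\end{enumerate}
\end{theorem}

\begin{proof}
For each $c\in V(\Gamma)$, cover the compact set $\{V=c\}$ by finitely many sets
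$U_a$ with $V(a)=c$. Let $A$ be the non-empty finite set of all the points $a$
used, and let $\varphi:=\sum_{a\in A}\varphi_a$, a bounded element of
$\Phi_{+\infty}$.

Almost surely $V(\x_k)\to\Vi$, so $(\x_k)_{k\in\N}$ is bounded and $V=\Vi$ on
$\chi_\infty$. In particular $\Vi\in V(\Gamma)$. A bounded sequence eventually
stays in any open set that contains its cluster points. Thus there is a.s.\ a
smallest integer $\KD\ge1$ such that
\begin{equation}\label{eq:K}
(\forall k>\KD)\ (\exists a\in A)\qquad \x_k\in U_a\ \text{ and }\ V(a)=\Vi .
\end{equation}
Both \eqref{eq:c1} and \eqref{eq:c2} give $\MD_k\ge\Vi$, so each $\RD_k$ with
$k>\KD$ is counted in some $\SD_a$ with $a\in A$. By Lemma~\ref{lem:local},
\[
\E\Big[\sum_{k>\KD}\RD_k\Big]\le\sum_{a\in A}\E[\SD_a]
\le\E[\varphi(\ZD_0)]\le\E\big[\varphi(V(\x_0)-\Vi)\big]<+\infty .
\]
This proves (i). Since $\RD_0,\dots,\RD_{\KD}$ are a.s.\ finite, it also
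proves (ii).
\end{proof}

The pair $(\varphi,\KD)$ keeps the meaning it has in \cite{FRC}. Indeed
$V(\x_k)>\Vi$ a.s., so \eqref{eq:K}, \eqref{eq:KL} and the construction of
$\varphi_a$ give $\|\nabla V(\x_k)\|\,\varphi'(V(\x_k)-\Vi)\ge1$ for all
$k>\KD$. That is, $\varphi$ is a desingularizing function along the process
after time $\KD$.

\section{The role of the hypotheses}\label{sec:scope}

\subsection{Summability without finitely many limit values}

Lemma~\ref{lem:local} uses neither Assumption~\ref{ass:Gamma} nor
\eqref{eq:c1}--\eqref{eq:c2}. With a countable cover in place of a finite one,
we can drop the former and require the latter only in a weak form, on an event.

\begin{proposition}\label{prop:ext}
Let Assumptions~\ref{ass:V} and~\ref{ass:super} hold.
\begin{enumerate}
\item Almost surely on the event
$\Lambda:=\{\MD_k\ge\Vi\text{ for all large }k\}$, we have
$\sum_{k>n}\RD_k<+\infty$ for some $n$.
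\item Theorem~\ref{thm:main} remains true without Assumption~\ref{ass:Gamma}.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) For each $B$ in a countable base of open sets of $\Hc$, let
$T_B:=\{a\in B: B\subset U_a\}$. When $T_B\ne\emptyset$, select a minimizer of
$V$ on $T_B$ if there is one, and a minimizing sequence otherwise. Let $A$ be
the countable set of all selected points. Every $b\in\Hc$ lies in some $T_B$,
and a point $a$ selected from this $T_B$ satisfies $V(a)\le V(b)$. Hence
\begin{equation}\label{eq:countable}
(\forall b\in\Hc)\ (\exists a\in A)\qquad b\in U_a\ \text{ and }\ V(a)\le V(b).
\end{equation}
By Lemma~\ref{lem:local}, a.s.\ $\SD_a<+\infty$ for all $a\in A$. Fix an outcome
in $\Lambda$ for which this holds and $V(\x_k)\to\Vi$. By \eqref{eq:countable},
the compact set $\chi_\infty$ is covered by finitely many $U_a$ with $a\in A$
and $V(a)\le\Vi$. For all large $k$, the point $\x_k$ lies in one of them and
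$\MD_k\ge\Vi$. A tail of $\sum_k\RD_k$ is therefore bounded by the sum of the
corresponding $\SD_a$, which is finite.

(ii) Under the remaining hypotheses of the theorem, $\Pb(\Lambda)=1$ and every
$\RD_k$ is a.s.\ finite, so \eqref{eq:series} converges a.s.\ by (i). Take any
bounded $\varphi\in\Phi_{+\infty}$. As $V(\x_0)>\Vi$ a.s., there is a.s.\ a
smallest $\KD\ge1$ with $\sum_{k>\KD}\RD_k\le\varphi(V(\x_0)-\Vi)$. It remains
to take expectations.
\end{proof}

\subsection{The condition on the limit}

\begin{remark}\label{rem:limit}
The variable $\MD_k-\Vi$ has mean zero, so if it is a.s.\ non-negative then it
is a.s.\ zero. This has the following consequences.
\begin{enumerate}
\item Condition \eqref{eq:c1} never holds. The same applies to the strict
inequality of this form assumed in \cite[Proposition~6.1]{FRC}.
\item Condition \eqref{eq:c2} holds for all $k$ exactly when $\Vi$ is a.s.\
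equal to an $\Fc_0$-measurable variable and $V(\x_k)>\Vi$ a.s.\ for all $k$.
This happens, for instance, when $V(\x_k)$ tends to $\min V$ without reaching
it. If $\Fc_0$ is trivial, Theorem~\ref{thm:main} concerns only deterministic
limits.
\end{enumerate}
Proposition~\ref{prop:ext}(i) is free of this restriction. For example, since
$\MD_k\ge\operatorname{ess\,inf}\Vi$, the event $\Lambda$ always contains
$\{\Vi=\operatorname{ess\,inf}\Vi\}$ up to a null set.
\end{remark}

The inequality $\MD_k\ge\Vi$ cannot simply be deleted from
Theorem~\ref{thm:main}, even if $V(\x_k)$ decreases along every trajectory.

\begin{example}\label{ex:jump}
Let $V(x)=3x^4+4x^3$ on $\mathbb{R}$, so that $V'(x)=12x^2(x+1)$. This coercive
function is strictly increasing on $[-1,+\infty)$ and, like every real analytic
function, has the \KL{} property \cite{Loj}. Let $\TD$ satisfy
$\Pb(\TD=n)=4^{-n}$ for $n\ge1$ and $\Pb(\TD=+\infty)=2/3$. Consider
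\[
\x_k:=2^{-k}-\mathbf{1}_{\{\TD\le k\}}
\]
with its natural filtration. The sequence $V(\x_k)$ is bounded and strictly
decreasing, so it is a supermartingale with $V(\x_k)>\Vi$ and $V(\x_k)>\MD_k$.
Moreover $V'(\x_k)\ne0$, and Assumption~\ref{ass:Gamma} holds with
$\Gamma=\{-1,0\}$.

On $\{\TD>k\}$, the event $\{\TD=k+1\}$ has conditional probability at least
$4^{-k-1}$, and on it $V$ drops by at least $V(0)-V(-1/2)=5/16$. Thus, on
$\{\TD>k\}$, we have $\Delta_k\ge\frac{5}{64}4^{-k}$ and
$V'(\x_k)\le24\cdot4^{-k}$. On $\{\TD=+\infty\}$ this gives $\RD_k\ge5/1536$ for
every $k$, so \eqref{eq:series} diverges with probability at least $2/3$.
\end{example}

\section{Discussion and conclusion}\label{sec:concl}

The summability theorem of \cite{FRC} follows from the pointwise definition of
the \KL{} property, one telescoping sum and a finite cover. No uniform
inequality has to be built beforehand, because $\varphi_a(\ZD_k)$ is a
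supermartingale wherever the process goes. The \KL{} inequality is needed only
at the times being counted.

Proposition~\ref{prop:ext} and Example~\ref{ex:jump} show that the number of
possible limit values plays no role, whereas rare jumps to a lower level can
make the series diverge. To apply the result to a scheme with a random limit
value, one has to control such jumps using the structure of that scheme.

\end{document}
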